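# A DIRECT-SUM THEOREM FOR VARIABLE BRANCHING ON COMPACT MIXED-INTEGER FORMULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper compares two ways of bounding a sum of $t$ functions of separate variables: branching on an arbitrary joint formulation, and relaxing each term by itself with no branching. The functions are bounded, and convex Lipschitz costs (for example, linear prices) are added to them after the formulation and its $k$ branching variables have been fixed. The tree may depend on these costs in any way. We prove that the worst-case gap left by trees with $S$ leaves is at least the sum of the worst-case gaps of the best term-by-term relaxations of polynomially related size, less $O(\sqrt{t\log 2S\,\log 2k})$. This holds for linear and for semidefinite relaxations, and the error term is sharp up to a logarithmic factor. Lower bounds for approximate extended formulations of a set thereby become lower bounds on tree size for every compact formulation of its Cartesian powers. Applications are given to economy-of-scale network design and to Boolean constraint satisfaction.

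## 1. Formulations, Relaxations and Trees

This paper asks how far the merit of a mixed-integer formulation is determined by its continuous relaxation. Meyer [18] modelled a separable objective one term at a time. He called the model of a term *relaxation-optimal* if its relaxation gives the convex envelope of the term (the later word is *sharp* [14]). He also found by experiment that two relaxation-optimal models can behave very differently once branching begins.

This leaves open a possibility that no comparison of relaxations can detect. A formulation might treat the terms jointly, with well-chosen integer variables, and reach by moderate branching a bound that no compact relaxation of the terms provides. For a single term, branching can indeed be exponentially more economical than every linear relaxation (see Appendix B). We will show that for a sum of many terms this advantage disappears, to first order and in the worst case, unless the tree is of nearly exponential size.

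This first section defines the formulations to be compared and states the theorem. Sections 2 and 3 establish one lemma about trees and one about relaxations, and Section 4 combines them. Section 5 gives two applications. The appendices contain examples that mark the limits of the result.

Let $K=[0,1]^d$ and let $\|\cdot\|$ be the maximum norm. *Lipschitz* will always mean Lipschitz with constant 1. A function $g$ on a cube has *size* at most $M$ if, on that cube,

$$
(1.1)\qquad g(x)=\inf_w\,\{\,c(x,w)\mid (x,w)\in Q\,\},
$$

where $c$ is affine and $Q$ is given by a *system of size $M$*, that is, by linear equations and $M$ linear inequalities. The coefficients may be any real numbers. Such a function is convex. Sizes add when functions are added. Size is not increased by fixing variables, minimizing over unconstrained variables, adding a constant or multiplying by a positive number.

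In the *semidefinite case*, a system of size $M$ consists instead of linear equations and linear matrix inequalities of total order $M$. Sections 1–4 apply to both cases, provided that one convention is used throughout.

A *term* consists of a function $f:V\to[0,1]$ on a non-empty set $V\subseteq K$, together with a non-empty family $H$ of *hosts*. A host represents the rest of a problem in which $f$ occurs. It is a Lipschitz function $h:K\to[0,1]$ of size at most $b$; for a linear price, $b=0$. Each host comes with a *target* $\beta(h)\in[0,2]$, the lower bound on $f+h$ that one wishes to prove. The main case is $\beta(h)=\inf_V(f+h)$.

A *relaxation* of the term is a convex function $g$ on $K$ with $g\le f$ on $V$. We define

$$
(1.2)\qquad
\begin{aligned}
\operatorname{gap}(g)&=\sup_{h\in H}\big[\beta(h)-\inf_K(g+h)\big],\\
\Delta(M)&=\inf\{\operatorname{gap}(g)\mid g\text{ is a relaxation of size at most }M\}.
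\end{aligned}
$$

To interpret these quantities, suppose that $V=K$, that $H$ consists of all affine hosts with their optimal values as targets, and that the convex envelope of $f$ is Lipschitz. The envelope is then $\sup_h[\beta(h)-h]$, so $\operatorname{gap}(g)$ is the largest amount by which $g$ falls below it. Thus $\Delta(M)$ measures how nearly relaxation-optimality can be attained with size $M$.

Now take $t$ terms $(f_i,V_i,H_i,\beta_i)$, which need not be alike, and let

$$F(x)=f_1(x_1)+\dots+f_t(x_t)\quad\text{on}\quad W=V_1\times\dots\times V_t .$$

A *box* is a product of $k\ge1$ closed intervals, possibly unbounded. A *formulation of $F$ of size $m$ with $k$ branching variables* consists of a map $y:W\to\mathbb R^k$ and, for each box $B$, a function $F_B$ on $K^t$ of size at most $m$, such that

$$
(1.3)\qquad F_B(x)\le F(x)\quad\text{if } x\in W \text{ and } y(x)\in B,
$$

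$$
(1.4)\qquad F_{B'}\ge F_B\quad\text{if } B'\subseteq B .
$$

Every mixed-integer minimization model for $F$, in the sense of [18], gives a formulation. One takes for $y(x)$ the integer variables of an optimal solution at $x$, and for $F_B$ the continuous relaxation with the bounds $y\in B$ added. The size is the number of inequalities plus $2k$. No relation between the model and the division of $F$ into terms is required.

The definition also covers branching on special ordered sets, with $y_j$ the index of the active segment. It covers spatial branching as well, provided that the relaxations tighten as the box shrinks. Cuts from a fixed pool are counted in $m$.

A *tree* is a finite binary tree of boxes with root $\mathbb R^k$. A node $B$ that is not a leaf has children $B\cap\{y_j\le a\}$ and $B\cap\{y_j\ge a'\}$, which together contain every point of $y(W)\cap B$. For hosts $h=(h_1,\dots,h_t)$, the *gap of the tree* is

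$$
(1.5)\qquad \sum_{i}\beta_i(h_i)\;-\;\min_{\text{leaves }B}\ \inf_{x\in K^t}\Big[F_B(x)+\sum_i h_i(x_i)\Big].
$$

The formulation is fixed before the hosts are known. The tree may be chosen afterwards, with unlimited computation.

**Theorem 1.1:** Given $t$ terms and a size $m$, let

$$
(1.6)\qquad M=\big(m+(6d+b)t\big)\,\big\lceil 2dt\ln (16t)\big\rceil .
$$

There are finitely supported distributions $\nu_i$ on $H_i$ with the following property. Take any formulation of $F$ of size $m$ with $k$ branching variables, and any $S\ge1$ and $u\ge1$. If the hosts $h_i$ are drawn independently from the $\nu_i$, then with probability at least $1-e^{-u}$ every tree with at most $S$ leaves has gap greater than

$$
(1.7)\qquad \sum_{i=1}^t\Delta_i(M)\;-\;9\sqrt{t\,(\ln S\cdot\ln 4k+u)} .
$$

The sum in (1.7) can be attained, as closely as desired, with no branching: one adds together the best relaxations of size $M$ of the separate terms. Moreover, $M$ does not depend on $S$. Hence, when $\ln S=o(t/\ln 4k)$, the worst-case gap of any joint formulation after branching is matched to within $o(t)$ at the root of a polynomially larger term-by-term formulation. Appendix A shows that the square-root term cannot in general be reduced by more than a factor $O(\ln t)$.

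Lower bounds on tree size go back to Jeroslow [13], and some allow general disjunctions [8,10]. Products of small instances are used for this purpose in [2,7]. These results concern a specified formulation. Bounds on the *number of integer variables* in every compact formulation are given in [5,11].

The closest in spirit is the work of Cevallos, Weltge and Zenklusen [5], who convert a mixed-integer formulation into an approximate linear one at a cost exponential in the number of integer variables. Counting these variables does not bound tree size from below, since a small tree may select different variables for each objective. Dealing with that freedom is the purpose of the next section.

## 2. A Box Common to Many Trees

Trees chosen for different hosts may have no node in common. Nevertheless, many of them have leaves that contain one fairly large box. The argument adapts to threshold branching the method by which Impagliazzo and Williams [12] find large rectangles in communication protocols with NP queries.

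**Lemma 2.1:** Let $\mu$ be a finitely supported distribution on $W$, and let $\nu$ be a measure on a finite set $C_0$ with $\nu(C_0)>0$. For each $h\in C_0$ let $T_h$ be a tree with at most $S$ leaves. Put $D=\frac52\ln S\cdot\ln 4k$. Then there are sets $X\subseteq\operatorname{supp}\mu$ and $C\subseteq C_0$ and a box $B^*\supseteq y(X)$ such that

$$
(2.1)\qquad \mu(X)\ge e^{-D},\qquad \nu(C)\ge e^{-D}\nu(C_0),
$$

and, for every $h\in C$, the box $B^*$ is contained in a leaf of $T_h$.

**Proof:** Route each vector of $\mathbb R^k$ down a tree by taking the first child if $y_j\le a$ and the second child otherwise. The vectors routed through a node $v$ form a product $I_v$ of intervals. If $x\in W$ and $y(x)\in I_v$, then $y(x)$ lies in the box of $v$, by induction from the root.

We start with $X=\operatorname{supp}\mu$ and $C=C_0$ and shrink both sets in steps. Call a leaf *live* if $y(x)$ is routed to it for some $x\in X$.

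To carry out a step, let $\mu_X$ be $\mu$ conditioned on $X$. For each $j$, let $a_j^-$ be the smallest number and $a_j^+$ the largest number for which the *tails*

$$X_j^-=\{x\in X\mid y_j(x)\le a_j^-\},\qquad X_j^+=\{x\in X\mid y_j(x)\ge a_j^+\}$$

have $\mu_X$-measure at least $1/(4k)$. Each of the events $y_j<a_j^-$ and $y_j>a_j^+$ has measure less than $1/(4k)$. Therefore the *core*

$$X^0=\{x\in X\mid a_j^-\le y_j(x)\le a_j^+\text{ for all }j\}$$

has measure greater than $1/2$.

If a product of intervals meets the image under $y$ of every tail, then its $j$-th interval contains $[a_j^-,a_j^+]$ for every $j$. Consequently,

$$
(2.2)\qquad \text{each } I_v \text{ either contains } y(X^0) \text{ or is disjoint from the image of some tail.}
$$

Suppose that $T_h$ has $s\ge2$ live leaves. Descend from the root, always to a child with at least as many live leaves as its sibling, and stop at the first node $v$ with at most $2s/3$ live leaves. This node has more than $s/3$ of them. If $I_v$ contains $y(X^0)$, assign the core to $h$. Otherwise assign to $h$ a tail given by (2.2). In either case, replacing $X$ by the assigned set would leave at most $2s/3$ leaves of $T_h$ live. If $s=1$, assign the core.

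There are only $2k+1\le4k$ possible assignments. One of them is therefore shared by a subset of $C$ of measure at least $\nu(C)/(4k)$. Replace $C$ by that subset and $X$ by the assigned set. This completes the step, in which each measure has fallen by a factor of at most $4k$.

After $q=\lfloor\log_{3/2}S\rfloor\le\frac52\ln S$ steps, (2.1) holds. Each remaining tree has at most $\max\{1,(2/3)^qS\}<2$ live leaves, so one of its leaves contains all of $y(X)$. Take for $B^*$ the smallest box containing $y(X)$. ∎

By (1.4), the single function $F_{B^*}$ gives, for every $h\in C$, a bound at least as good as that of $T_h$. However, it is known to lie below $F$ only on $X$, and both $X$ and $C$ may be exponentially small. The next two sections show that this is enough.

## 3. The Case of a Single Term

The definition of $\Delta(M)$ requires a relaxation to be valid at every point and tests it against every host. We now replace both requirements by one average. Put

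$$m'=m+(6d+b)t,\qquad \delta=\frac1{2\sqrt t},\qquad N=\big\lceil d\,\delta^{-2}\ln(2/\delta)\big\rceil ,$$

so that $M=Nm'$. Fix one term. For a Lipschitz function $g:K\to\mathbb R$, a point $x\in V$ and a host $h\in H$, define

$$
(3.1)\qquad \varphi_g(x,h)=\big[g(x)-f(x)\big]+\big[\beta(h)-\min_K(g+h)\big].
$$

The first bracket charges $g$ for exceeding $f$, and the second charges it for missing the target. The quantity $\varphi_g(x,h)$ is convex in $g$ and is unchanged when a constant is added to $g$. It changes by at most $2\eta$ when $g$ changes by at most $\eta$ uniformly.

**Lemma 3.1:** There are finitely supported distributions $\mu$ on $V$ and $\nu$ on $H$ such that every Lipschitz function $g:K\to\mathbb R$ of size at most $m'$ satisfies

$$
(3.2)\qquad \mathbb E_{x\sim\mu,\;h\sim\nu}\ \varphi_g(x,h)\ \ge\ \Delta(M)-5\delta .
$$

**Proof:** We first pass to finite sets. The graph of $f$ is bounded, so there is a finite $V_0\subseteq V$ such that each $x\in V$ has an $x_0\in V_0$ with $\|x-x_0\|+|f(x)-f(x_0)|\le\delta/2$. The functions $h-\beta(h)$ are uniformly bounded and equicontinuous. Hence there is a finite $H_0\subseteq H$ such that each of them is uniformly within $\delta/2$ of $h_0-\beta(h_0)$ for some $h_0\in H_0$.

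If $\bar g$ is Lipschitz and of size at most $M$, then $\bar g-\sup_V(\bar g-f)$ is a relaxation of size at most $M$. Its gap is $\sup_{V\times H}\varphi_{\bar g}$. It follows that

$$
(3.3)\qquad \max_{V_0\times H_0}\varphi_{\bar g}\ \ge\ \Delta(M)-\delta .
$$

Next let $g=\sum_j\lambda_jg_j$ be a finite convex combination of Lipschitz functions of size at most $m'$. After adding constants, we may assume that each $g_j$ has values in $[0,1]$. Let $\bar g$ be the average of $N$ of the $g_j$, drawn independently with probabilities $\lambda_j$. It is Lipschitz and has size at most $M$.

Divide $K$ into $\lceil1/\delta\rceil^d\le(2/\delta)^d$ equal cubes. By Hoeffding's inequality, the probability that $|\bar g-g|>\delta$ at the center of some cube is at most $2(2/\delta)^de^{-2N\delta^2}<1$. Fix a draw for which this does not occur. Every point of $K$ is within $\delta/2$ of a center, so $|\bar g-g|\le2\delta$ on $K$. By convexity and (3.3),

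$$
\max_{V_0\times H_0}\sum_j\lambda_j\varphi_{g_j}\ \ge\ \max_{V_0\times H_0}\varphi_g\ \ge\ \max_{V_0\times H_0}\varphi_{\bar g}-4\delta\ \ge\ \Delta(M)-5\delta .
$$

Regard the $\varphi_g$, for Lipschitz $g$ of size at most $m'$, as vectors in $\mathbb R^{V_0\times H_0}$. We have shown that their convex hull misses the open convex set in which all coordinates are less than $\Delta(M)-5\delta$. A separating hyperplane has a non-negative normal, which we scale to a probability distribution $\pi$ on $V_0\times H_0$. Then $\mathbb E_\pi\varphi_g\ge\Delta(M)-5\delta$ for all these $g$. Since (3.1) is a function of $x$ plus a function of $h$, the marginals $\mu$ and $\nu$ of $\pi$ satisfy (3.2). ∎

The sampling step is the usual way of obtaining sparse strategies in a zero-sum game [1,15]. The point of (3.2) for our purposes is that $g$ need not be a relaxation, and that its additive constant is irrelevant.

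## 4. Sums of Terms

We will apply Lemma 3.1 to functions obtained from $F_{B^*}$ by fixing some terms and minimizing over others. These functions carry unknown constants, which may be of order $t$, but the constants cancel in (3.1).

One standard fact is needed to handle the small sets $X$ and $C$. It is a form of the blowing-up lemma [16]. Write $\operatorname{dist}(x,A)$ for the least number of the $t$ components in which $x$ differs from a member of $A$.

**Lemma 4.1:** If $x=(x_1,\dots,x_t)$ has independent components with finite ranges and $\Pr(x\in A)\ge e^{-D}$, then $\mathbb E\operatorname{dist}(x,A)\le\sqrt{tD/2}$.

**Proof:** The variable $Y=\operatorname{dist}(x,A)$ changes by at most 1 when one component changes. McDiarmid's inequality [17] gives $\Pr(Y\le\mathbb EY-a)\le e^{-2a^2/t}$ for $a\ge0$. Take $a=\mathbb EY$. ∎

**Proof of Theorem 1.1:** Let $\mu_i$ and $\nu_i$ be given by Lemma 3.1 for the $i$-th term, and let $\mu$ and $\nu$ be their products. These distributions do not depend on the formulation.

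Denote the quantity (1.7) by $\Gamma$. Let $C_0$ be the set of $h\in\operatorname{supp}\nu$ for which some tree with at most $S$ leaves has gap at most $\Gamma$. We suppose that $\nu(C_0)\ge e^{-u}$ and derive a contradiction.

Apply Lemma 2.1, put $R=F_{B^*}$, and write $s_i=h_i-\beta_i(h_i)$. We have $\mu(X)\ge e^{-D}$ and $\nu(C)\ge e^{-D-u}$. By (1.3) and (1.4),

$$
(4.1)\qquad R(x)\le F(x)\quad\text{for }x\in X,
$$

$$
(4.2)\qquad R(w)+\sum_i s_i(w_i)\ge-\Gamma\quad\text{for } w\in K^t,\ h\in C .
$$

Define on $K^t$ the function

$$
\rho(z)=\inf_{w\in K^t}\Big[R(w)+\sum_i\|z_i-w_i\|\Big].
$$

It is finite by (4.1) and (4.2), and it is Lipschitz in each $z_i$.

For $x\in W$, choose $w$ to be a member of $X$ differing from $x$ in the fewest components. Since $K$ has diameter 1 and $0\le f_i\le1$, we obtain

$$
(4.3)\qquad \rho(x)-F(x)\le2\operatorname{dist}(x,X).
$$

Each $s_i$ is Lipschitz, so $\rho(z)+\sum_is_i(z_i)\ge\inf_w[R(w)+\sum_is_i(w_i)]$. Each $s_i$ has values in $[-2,1]$, so changing one host changes the right side by at most 3. Thus (4.2) gives, for all $z\in K^t$ and all host vectors $h$,

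$$
(4.4)\qquad \rho(z)+\sum_is_i(z_i)\ge-\Gamma-3\operatorname{dist}(h,C).
$$

Now draw $x\sim\mu$ and $h\sim\nu$ independently. We pass from (4.4) to (4.3) one term at a time. For $i=0,\dots,t$ let

$$
Z_i=\min_{z_{i+1},\dots,z_t\in K}\Big[\rho(x_1,\dots,x_i,z_{i+1},\dots,z_t)+\sum_{j>i}s_j(z_j)\Big]-\sum_{j\le i}f_j(x_j).
$$

By (4.3), (4.4) and Lemma 4.1,

$$
(4.5)\qquad \mathbb E\,[Z_t-Z_0]\ \le\ \Gamma+5\sqrt{t(D+u)/2}.
$$

To estimate the $i$-th increment, define for $z\in K$

$$
g_i(z)=\min_{z_{i+1},\dots,z_t\in K}\Big[\rho(x_1,\dots,x_{i-1},z,z_{i+1},\dots,z_t)+\sum_{j>i}s_j(z_j)\Big].
$$

This function is Lipschitz. Its size is at most $m'$: we need $m$ for $R$, at most $bt$ for the hosts, and at most $2dt$ each for the constraints $w\in K^t$, the norms and the constraints $z_j\in K$. Directly from the definitions,

$$
Z_i-Z_{i-1}=g_i(x_i)-f_i(x_i)-\min_K(g_i+s_i)=\varphi_{g_i}(x_i,h_i),
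$$

where $\varphi$ refers to the $i$-th term.

The function $g_i$ is determined by $x_1,\dots,x_{i-1}$ and $h_{i+1},\dots,h_t$, which are independent of $(x_i,h_i)$. Conditioning on them and applying Lemma 3.1 gives $\mathbb E[Z_i-Z_{i-1}]\ge\Delta_i(M)-5\delta$. Summing over $i$ and using (4.5), we find

$$
\sum_i\Delta_i(M)-\Gamma\ \le\ \tfrac52\sqrt t+5\sqrt{t(D+u)/2}.
$$

Put $\Lambda=\ln S\cdot\ln4k+u$, so that $\Lambda\ge1$ and $D+u\le\frac52\Lambda$. The right side is at most $\frac52(1+\sqrt5)\sqrt{t\Lambda}<9\sqrt{t\Lambda}$. The left side equals $9\sqrt{t\Lambda}$, a contradiction. ∎

The first consequence is that compact relaxations with small gap are necessary, as well as sufficient, for branching to work well on sums.

**Corollary 4.2:** Consider a sequence of terms indexed by $n\ge2$, with $d$ and $b$ bounded by a polynomial in $n$. The following are equivalent.

(a) For all $n$ and all $\varepsilon\in(0,1)$, the $n$-th term has a relaxation with gap at most $\varepsilon$ and size polynomial in $n$ and $1/\varepsilon$.

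(b) There are constants $a,\gamma>0$ such that, for all $n$ and $t$, the sum of $t$ copies of the $n$-th term has a formulation with $m,k\le(nt)^a$ in which every host vector has a tree with at most $\exp(n^at^{1-\gamma})$ leaves and gap at most $n^at^{1-\gamma}$.

**Proof:** Given (a), take $\varepsilon=1/(2t)$ and let every $F_B$ be the sum of the relaxations. The root alone has gap at most $1/2$.

Given (b), Theorem 1.1 with $u=1$ yields

$$\Delta(M)<n^at^{-\gamma}+9\sqrt{n^at^{-\gamma}\ln\big(4(nt)^a\big)+1/t}.$$

The right side is less than $\varepsilon$ when $t=\lceil(n/\varepsilon)^A\rceil$ and the constant $A$ is large enough. For this $t$, the size (1.6) is polynomial in $n$ and $1/\varepsilon$. ∎

For applications it is convenient to take $f=0$, so that a formulation describes the set $V^t$. Consider a non-empty family of inequalities $p\cdot x\ge\beta_p$ with $\|p\|_1\le1$ and $\min_Kp\cdot x\le\beta_p\le\inf_Vp\cdot x$. An *$\varepsilon$-extension* is a system whose projection on the $x$ variables contains $V$ and violates none of these inequalities by more than $\varepsilon$.

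**Corollary 4.3:** Let $\varepsilon>0$ and $\varepsilon^2t\ge648$, and let $M$ be given by (1.6) with $b=0$. Suppose that every $\varepsilon$-extension has size greater than $M+2d+1$. Then there is a product distribution of inequalities $(p_1,\dots,p_t)$ for which the following holds. In every formulation of $V^t$ of size $m$ with $k$ branching variables, with probability at least $1-e^{-\varepsilon^2t/648}$, every tree proving $\sum_ip_i\cdot x_i\ge\sum_i\beta_{p_i}-\varepsilon t/2$ has more than

$$\exp\Big(\frac{\varepsilon^2t}{648\ln4k}\Big)$$

leaves.

**Proof:** Subtracting $\min_Kp\cdot x$ from both sides turns each inequality into a host and a target. Suppose that a relaxation (1.1) of size at most $M$ had gap $\varepsilon'<\varepsilon$. Then the system

$$(x,w)\in Q,\qquad x\in K,\qquad c(x,w)\le\varepsilon-\varepsilon'$$

would be an $\varepsilon$-extension of size at most $M+2d+1$. Hence $\Delta(M)\ge\varepsilon$. Apply Theorem 1.1 with $u=\ln S\cdot\ln4k=\varepsilon^2t/648$, for which the square-root term in (1.7) is $\varepsilon t/2$. ∎

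## 5. Two Applications

We first consider a communications network problem of the kind used for the experiments in [18]. The network has a hub and $t$ groups of $r$ cities, where $r$ is even. Links join each city to the hub and to the other cities of its group. Each city requires 6 channels to the hub, and these may follow any paths. On link $e$, channels are leased by the dozen at price $c_e$ or singly at price $c_e/6$. As in [18], the number of single channels is continuous.

A *plan* lists the quantities leased. A *model* is any mixed-integer linear system, in the plan and arbitrary further variables, that does not involve the prices and admits every feasible plan. (It is enough that it admit those with no single channels and at most one dozen on each link.)

**Corollary 5.1:** Fix $a\ge1$. For all large $t$ there are an even $r=O(\ln t)$ and a distribution of prices $c_e\in\{1,2\}$ such that the following holds, with $n=rt+1$. In every model with at most $n^a$ inequalities and integer variables, with probability $1-o(1)$, every tree that branches on the integer variables and proves the optimal value has $\exp(\Omega(n/\ln^6n))$ leaves.

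**Proof:** For an odd set $U$ of cities in a group, let $\operatorname{cut}(U)$ be the set of links from $U$ to the rest of the group. Give price 2 to these links and to the hub links, and price 1 to the other links of the group. We claim that serving the group costs at least $3r/2+1$.

With the dozens fixed, the best choice of single channels is a minimum-cost flow problem whose supplies and capacities are multiples of 6. It has an optimal solution in multiples of 6. Six single channels can be replaced by a dozen at the same cost, so we may assume that only dozens are leased.

Consider a connected component, with $s$ cities, of the leased links inside the group. It uses at least $s-1$ such links and at least $\lceil s/2\rceil$ dozens to the hub. Its cost is therefore at least $s-1+2\lceil s/2\rceil$. This equals $3s/2$ if $s=2$. It exceeds $3s/2$ by at least 1 for larger even $s$, and by at least $1/2$ for odd $s$. The number of odd components is even, so the claim holds unless all components have two cities. In that case they form a perfect matching, which must use a link of $\operatorname{cut}(U)$, and the claim holds again.

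Let $V$ be the set of incidence vectors of perfect matchings on $r$ cities, so that $d=\binom r2$. Take the inequalities $x(\operatorname{cut}(U))/r^2\ge1/r^2$ for odd $U$, and put $\varepsilon=1/(2r^2)$. Braun and Pokutta [4, Theorem 3.1] proved that a linear system needs $2^{\Omega(r)}$ inequalities if its projection contains $V$ and gives the edges inside each odd set $U$ total weight at most $(|U|-\frac12)/2$. With the degree equations added, this condition reads $x(\operatorname{cut}(U))\ge\frac12$. Thus every $\varepsilon$-extension has size $2^{\Omega(r)}$.

To a perfect matching associate the plan that leases one dozen on each matching edge and one dozen from its lower-numbered end to the hub. This plan is feasible and is a linear function of $x$. For any $x$ satisfying the degree equations, its cost is $3r/2+x(\operatorname{cut}(U))$.

A model now gives a formulation of $V^t$. Let $y(x)$ be the integer variables of a solution extending the plan of $x$. Let $F_B(x)=0$ if $x$ satisfies the degree equations and its plan extends to a solution of the continuous relaxation with $y\in B$, and let $F_B(x)=+\infty$ otherwise. Here $m\le3n^a$ and $k\le n^a$. By the claim, a tree that proves the optimal value for the prices given by $U_1,\dots,U_t$ also proves $\sum_ix_i(\operatorname{cut}(U_i))\ge t$.

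Take $r=2\lceil A\ln t\rceil$. Then $M+2d+1\le t^{a+1+o(1)}$, which is smaller than the size of any $\varepsilon$-extension if the constant $A$ is large. Corollary 4.3 applies, and $\varepsilon^2t/\ln4k=\Omega(n/\ln^6n)$. ∎

The second application concerns problems that are not given as sums, but that include all sums of their own smaller instances.

Fix a Boolean predicate. A *constraint* is this predicate applied to literals of distinct variables. For each assignment of $n$ variables, form the 0-1 vector that records which of the possible constraints it violates. Let $V_n$ be the set of these vectors; their dimension $d_n$ is polynomial in $n$. An *instance* is a probability vector $p$ on the constraints, and its *optimum* is $\min_{V_n}p\cdot x$.

**Corollary 5.2:** Fix $0<\beta\le\alpha\le1$ and $0<\gamma<1$. Suppose that, for all large $n$, the set $V_n$ has a formulation with $m$ and $k$ polynomial in $n$ in which every instance with optimum at least $\alpha$ has a tree with at most $\exp(n^{1-\gamma})$ leaves proving the bound $\beta$. Then for every $\varepsilon>0$ there are systems of polynomial size whose projections contain $V_n$ and which prove the bound $\beta-\varepsilon$ for all these instances without branching. This holds in both the linear and the semidefinite case.

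**Proof:** Given a large $r$, let $t=r^{\lceil2/\gamma\rceil}$ and $n=rt$. Divide the variables into $t$ groups of $r$. The projection of $V_n$ on the constraints lying within groups is $V_r^t$. Define $y$ on $V_r^t$ by choosing one preimage of each point, and put

$$F'_B(x)=t\cdot\inf\{F_B(\tilde x)\mid \tilde x\in[0,1]^{d_n}\text{ projects to }x\}.$$

This is a formulation of $V_r^t$ of size at most $m+2d_n$, which is polynomial in $r$.

If $p_1,\dots,p_t$ are instances on the respective groups, each with optimum at least $\alpha$, then their average also has optimum at least $\alpha$. Its tree proves $\sum_ip_i\cdot x_i\ge t\beta$ in the new formulation. For large $r$,

$$n^{1-\gamma}\le t/r\le\varepsilon^2t/(648\ln4k).$$

The conclusion of Corollary 4.3 therefore fails for the inequalities $p\cdot x\ge\beta$, where $p$ ranges over the instances with optimum at least $\alpha$. (If there are none, there is nothing to prove.) It follows that $V_r$ has an $\varepsilon$-extension of size polynomial in $r$. ∎

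In the linear case this identifies the best possible guarantee. The *basic linear program* has a distribution on the local assignments of each constraint, and requires only that these distributions agree on single variables. Results of Chan, Lee, Raghavendra and Steurer [6] and of Ghosh and Tulsiani [9] together give the following. If some instance has optimum greater than $\alpha$ and basic value less than $\beta'$, then no family of polynomial-size linear systems proves $\beta'$ for all instances with optimum at least $\alpha$.

Applying this with $\beta'=\beta-\varepsilon$ for small $\varepsilon$, we conclude that, under the hypothesis of Corollary 5.2 in the linear case, *the basic linear program already proves $\beta$ for every instance with optimum greater than $\alpha$.*

Stronger bounds on extensions give stronger bounds on trees. For Max-3-SAT and $0<\beta\le\alpha<1/8$, a preprint of Pelleriti and Pokutta [19, Main Theorem 3(ii)] shows that linear and semidefinite systems proving $\beta/2$ for all instances with optimum at least $\alpha$ on $r$ variables have size $e^{\Omega(r)}$, for large $r$ divisible by 3. Use the reduction above with $r$ a sufficiently large multiple of $\ln n$ and $t=\lfloor n/r\rfloor$. Their result then implies that, in any linear or semidefinite formulation with $m$ and $k$ polynomial in $n$, some such instance needs $\exp(\Omega(n/\ln^2n))$ leaves for a proof of $\beta$.

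## 6. Conclusion

For sums of bounded terms with convex Lipschitz hosts, gaps have been shown to add. Branching on a fixed list of variables in a joint formulation improves on the best term-by-term relaxations of polynomially related size by at most $O(\sqrt{t\log2S\,\log2k})$ in the worst case. In this setting, modelling each term separately and judging its model by relaxation error is therefore optimal to first order among all compact formulations, unless trees of nearly exponential size are allowed.

The result concerns additive errors and does not produce exactly relaxation-optimal models. It does not cover cuts or disjunctions generated from the objective outside a fixed pool, nor methods that depart from a single tree, such as solving the terms separately. Some restriction on the disjunctions is necessary, as Appendix B shows.

## Appendix A

We show that the square-root term in (1.7) is needed. Let every term have $d=1$, $V=\{0,1\}$ and $f=0$, with the single host $h(x)=|x-\frac12|$ and target $\frac12$. Every relaxation has $g(\frac12)\le0$, and $g=0$ is a relaxation. Hence $\Delta(M)=\frac12$ for all $M$.

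Let $t=q\ell$, where $\ell$ is a power of 4, and divide the variables into $q$ groups of $\ell$. Let $\Sigma$ consist of the rows of a Hadamard matrix of order $\ell$ and their negatives. For $x\in\{0,1\}^\ell$, the squares of the inner products of $2x-\mathbf 1$ with the rows add up to $\ell^2$. Thus $\sigma\cdot(2x-\mathbf 1)\ge\sqrt\ell$ for some $\sigma\in\Sigma$. We may therefore model each group by

$$
\begin{aligned}
&\sigma\cdot(2x-\mathbf 1)\ge\sqrt\ell-2\ell(1-\lambda_\sigma)\quad(\sigma\in\Sigma),\\
&\sum_\sigma\lambda_\sigma=1,\qquad x\text{ and }\lambda\text{ binary}.
\end{aligned}
$$

The resulting formulation has size $O(t)$ and $k=3t$.

Branching until one $\lambda_\sigma$ in each group is forced to equal 1 gives a tree with $S=(2\ell)^q$ leaves. At every leaf, each group contributes at least $\sqrt\ell/2$ to $\sum_ih(x_i)$. The gap is therefore at most

$$
\frac t2-\frac12\sqrt{tq}\ \le\ \sum_i\Delta_i(M)-\frac12\sqrt{\frac{t\ln S}{\ln 2t}} .
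$$

This gain is within a factor $O(\ln t)$ of the square-root term in (1.7) with $u=1$.

By contrast, suppose that only the $x_i$ are used. Some leaf contains at least $2^t/S$ binary points, and so fixes at most $\log_2S$ variables. The gain is then at most $\frac12\log_2S$. Joint formulations can thus improve on term-by-term ones in the second-order term.

## Appendix B

The first example shows that branching on a *single* term cannot in general be replaced by a compact linear relaxation. Let $V$ consist of the vectors $x_{ij}=z_iz_j$ $(i\le j)$ with $z\in\{0,1\}^r$. For non-empty $U\subseteq\{1,\dots,r\}$, the affine function

$$s_U(x)=1-\sum_{i\in U}x_{ii}+2\sum_{i<j,\ i,j\in U}x_{ij}$$

equals $(1-\sum_{i\in U}z_i)^2$ on $V$. By [3], a linear system whose projection contains $V$ and satisfies $s_U\ge-1$ for all $U$ has size $2^{\Omega(r)}$.

Now take the usual model, with $x_{ii}$ binary and

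$$\max\{0,\,x_{ii}+x_{jj}-1\}\le x_{ij}\le\min\{x_{ii},x_{jj}\}.$$

If $x_{ii}=1$ for some $i\in U$, then the variable for each pair $\{i,j\}$ equals $x_{jj}$, and so $s_U\ge0$. If $x_{ii}=0$ for all $i\in U$, then $s_U=1$. Hence a tree with at most $r+1$ leaves proves $s_U\ge0$.

For $t$ copies this gives trees with at most $(r+1)^t$ leaves. Suppose that $m$ and $k$ are polynomial in $t$ and that $r$ is a sufficiently large multiple of $\ln t$. Corollary 4.3, with the inequalities divided by $r^2$ and $\varepsilon=1/r^2$, shows that every linear formulation needs $\exp(\Omega(t/\ln^5t))$ leaves for some choice of the sets $U$. The exponent is therefore correct up to logarithmic factors.

The second example shows that the branching variables must be listed in advance. Model $t$ copies of the perfect matchings in Section 5 by the degree equations and non-negative integer variables. Given odd sets $U_1,\dots,U_t$, let $w_i$ be the total weight of the edges inside $U_i$, and branch successively on

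$$w_i\le(|U_i|-1)/2\qquad\text{or}\qquad w_i\ge(|U_i|+1)/2 .$$

The second alternative is infeasible in the continuous relaxation. The first implies $x_i(\operatorname{cut}(U_i))\ge1$. Thus $t+1$ leaves close the gap when the linear forms may be chosen after the objective is known. This does not contradict Theorem 1.1, since providing bounds for all such forms in advance makes the size of the formulation exponential in $r$.
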